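\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newenvironment{dem}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\title{A Direct Proof of the Solution Formula for Affine Control Systems on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Oliveira, Santana and Stelmastchuk expressed the solution of an affine control system on a connected Lie group as a limit of products, for constant controls and commuting linear vector fields. We prove their formula by one telescoping identity in the group itself, without a semidirect product and without quoting any product formula. The argument gives an error of order $1/n$ on bounded time intervals. It also covers noncommuting linear vector fields, provided that the formula is written with the flow of their linear combination.
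\end{abstract}

\section{Introduction}

Consider a connected, finite dimensional real Lie group $G$ with identity $e$, and identify its Lie algebra $\fg$ with the right invariant vector fields. Take $Y_0,\ldots,Y_m\in\fg$ and {\it linear} vector fields $\XC_0,\ldots,\XC_m$, that is, generators of one-parameter groups $\varphi^0_t,\ldots,\varphi^m_t$ of automorphisms of $G$. These data define the affine system
\[
\Sigma\colon\ \frac{dg}{dt}=\sum_{j=0}^{m}u_j(\XC_j+Y_j)(g),\qquad u_0=1,
\]
with control $u=(u_1,\ldots,u_m)$. Several works deal with its solutions. Jouan \cite{Jouan} proved that affine vector fields are complete, and Ayala, Da Silva and Ferreira \cite{ADF} related the solutions of $\Sigma$ to those of its bilinear part. For linear control systems, there is a product formula in \cite{OSSlinear} and a series of Lie brackets in \cite{ASSV}.

Our subject is the main result of Oliveira, Santana and Stelmastchuk \cite[Theorem 2.4]{OSS}. Suppose that $[\XC_i,\XC_j]=0$ for all $i,j$, and put $\rho(t_0,\ldots,t_m)=\varphi^0_{t_0}\circ\cdots\circ\varphi^m_{t_m}$. The result says that, for constant $u$, the solution starting at $e$ is
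\begin{equation}\label{formula}
\phi_t(e,u)=\lim_{n\to\infty}\prod_{i=0}^{n-1}\rho\Big(\frac{it}{n},\frac{iu_1t}{n},\ldots,\frac{iu_mt}{n}\Big)\Big(\exp\Big(\frac tn\sum_{j=0}^m u_jY_j\Big)\Big).
\end{equation}
Here and below, the index of a product increases from left to right. (The statement in \cite{OSS} starts the sum at $j=1$. This is a misprint: the proof given there includes $Y_0$, and Example \ref{line} shows that this term is needed.)

The proofs in \cite{OSSlinear,OSS} follow a construction of Cardetti and Mittenhuber \cite{CM}. One forms a semidirect product of $G$ with a vector group, computes its invariant vector fields, lifts the system, applies the Lie product formula in the larger group, and projects back. The convergence in (\ref{formula}) comes entirely from the quoted product formula. One could instead quote Trotter's formula for flows, or the convergence of product integrals, but the limit would again be supplied by a theorem of the same kind as (\ref{formula}).

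In Theorem \ref{main} we prove the convergence directly. We insert the true solution and its inverse between consecutive factors of the product. This writes the error {\it exactly} as a product of $n$ elements, each at distance $O(1/n^2)$ from $e$, and the triangle inequality for a left invariant metric finishes the proof. No auxiliary group, Baker--Campbell--Hausdorff expansion or Gronwall-type estimate is involved. The Lie product formula becomes a consequence (Corollary \ref{lie}).

Some of the ideas are borrowed. Proposition \ref{flow} and its proof are those of \cite[Proposition 3]{Jouan}, with left and right exchanged; see also \cite[Theorem 4.1]{ADF}. Adding up $n$ local errors of second order is the classical principle behind Euler's method \cite{HNW} and the matrix Lie product formula \cite{RS}, and left invariant metrics were used for the error analysis of products by Schiff and Shnider \cite{SS}. The limit formula for noncommuting fields could also be deduced from \cite{OSSlinear}, by taking $\sum u_j\XC_j$ as the drift. What we contribute is the short proof, together with its error bound.

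Section 2 contains the proof and two examples. Section 3 treats inner derivations.

\section{The Solution Formula}

We first recall what is needed about linear vector fields. Denote left and right translations by $L_g$ and $R_g$. If $\XC$ is linear with flow $\varphi_t$, then differentiating $\varphi_t(e)=e$ and $\varphi_t(gk)=\varphi_t(g)\varphi_t(k)$ at $t=0$ gives $\XC(e)=0$ and
\begin{equation}\label{leibniz}
\XC(gk)=dR_k\,\XC(g)+dL_g\,\XC(k),\qquad g,k\in G.
\end{equation}
Conversely, a smooth vector field satisfying (\ref{leibniz}) is linear; this is one of the usual equivalent definitions \cite[Theorem 1]{Jouan}.

Fix a constant control $u\in\R^m$ and set
\[
\XC_u=\sum_{j=0}^m u_j\XC_j,\qquad W=\sum_{j=0}^m u_jY_j,
\]
so that $\Sigma$ reads $dg/dt=(\XC_u+W)(g)$. The field $\XC_u$ satisfies (\ref{leibniz}), hence it is linear. From now on $\varphi_t$ denotes its flow.

Under the hypothesis of \cite{OSS}, even the converse quoted above is unnecessary. If the $\XC_j$ commute, so do their flows. Then $\rho(t,u_1t,\ldots,u_mt)$ is a one-parameter group of automorphisms, and its derivative at $t=0$ is $\XC_u$. Thus, in the commuting case,
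\begin{equation}\label{rho}
\varphi_t=\rho(t,u_1t,\ldots,u_mt).
\end{equation}

Let $\phi_t(g,u)$ be the maximal solution of $\Sigma$ starting at $g$, and abbreviate $x(t)=\phi_t(e,u)$.

\begin{proposition}\label{flow}
The solutions are defined for all $t\in\R$, and $\phi_t(g,u)=x(t)\varphi_t(g)$. In particular,
\begin{equation}\label{cocycle}
x(s+h)=x(s)\,\varphi_s(x(h)),\qquad s,h\in\R.
\end{equation}
\end{proposition}
\begin{dem}
Put $y(t)=\varphi_t(g)$. On the domain of $x$, the product rule, (\ref{leibniz}) and the right invariance of $W$ give
\[
\frac{d}{dt}(xy)=dR_y\big(\XC_u(x)+W(x)\big)+dL_x\,\XC_u(y)=(\XC_u+W)(xy).
\]
So $xy$ is a solution starting at $g$. All solutions therefore exist on one common interval around $0$, and hence can be prolonged indefinitely. Taking $g=x(h)$ gives (\ref{cocycle}).
\end{dem}

Choose a left invariant Riemannian metric on $G$, with distance $d$, and write $|g|=d(e,g)$. Then $|g|\to0$ means that $g\to e$, and
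\begin{equation}\label{triangle}
|gk|\le d(e,g)+d(g,gk)=|g|+|k|.
\end{equation}

\begin{theorem}\label{main}
For a constant control $u$, let
\[
P_n(t)=\prod_{i=0}^{n-1}\varphi_{it/n}\Big(\exp\Big(\frac tnW\Big)\Big).
\]
For each $T>0$ there is a constant $C$, depending on $T$, $u$, the system and the metric, such that
\[
\big|P_n(t)\,\phi_t(e,u)^{-1}\big|\le \frac{Ct^2}{n},\qquad |t|\le T,\quad n\ge1.
\]
Hence $\phi_t(e,u)=\lim_{n\to\infty}P_n(t)$ for every $t\in\R$. If the fields $\XC_j$ commute, this is formula (\ref{formula}).
\end{theorem}
\begin{dem}
Define a smooth map $\delta\colon\R^2\to G$ by
\[
\delta(s,h)=x(s)\,\varphi_s(\exp(hW))\,x(s+h)^{-1}.
\]
For $h=t/n$, adjacent values of $x$ cancel in the following product, and $x(0)=e$. So
\begin{equation}\label{telescope}
\delta(0,h)\,\delta(h,h)\cdots\delta((n-1)h,h)=P_n(t)\,x(t)^{-1}.
\end{equation}

Next we bound the factors. By (\ref{cocycle}),
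\[
\delta(s,h)=x(s)\,\varphi_s\big(\exp(hW)\,x(h)^{-1}\big)\,x(s)^{-1}.
\]
Since $\XC_u(e)=0$, the curves $\exp(hW)$ and $x(h)$ leave $e$ with the same velocity $W(e)$. Therefore $\delta(s,0)=e$ and $\partial_h\delta(s,0)=0$ for every $s$. The mean value inequality, applied to the smooth $T_eG$-valued function $dL_{\delta^{-1}}\partial_h\delta$, gives a constant $C$ with $\|\partial_h\delta(s,h)\|\le 2C|h|$ on the compact square $|s|,|h|\le T$. Distance is at most length, so $|\delta(s,h)|\le Ch^2$ on this square.

Now (\ref{triangle}) and (\ref{telescope}) give
\[
|P_n(t)\,x(t)^{-1}|\le n\cdot C(t/n)^2=Ct^2/n.
\]
Thus $P_n(t)x(t)^{-1}\to e$, that is, $P_n(t)\to x(t)$. The last assertion is (\ref{rho}).
\end{dem}

Together with Proposition \ref{flow}, the theorem describes the solution from any initial point. In the commuting case this is \cite[Corollary 2.5]{OSS}.

\begin{corollary}
For a constant control $u$, every $g\in G$ and every $t\in\R$,
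\[
\phi_t(g,u)=\Big(\lim_{n\to\infty}P_n(t)\Big)\varphi_t(g).
\]
\end{corollary}

For a piecewise constant control, one composes these maps, one for each interval on which the control is constant.

The first example below shows that the rate is optimal. The second shows why noncommuting fields require $\varphi_t$ in place of $\rho$.

\begin{example}[The real line]\label{line}
Take $G=\R$, $\XC_0(g)=g$, $Y_0=1$ and $u=0$. Then $x(t)=\mathrm{e}^t-1$ and, for $h=t/n\ne0$,
\[
P_n(t)=h\sum_{i=0}^{n-1}\mathrm{e}^{ih}=(\mathrm{e}^t-1)\frac{h}{\mathrm{e}^h-1}.
\]
So $n(x(t)-P_n(t))\to t(\mathrm{e}^t-1)/2\neq0$, and the order $1/n$ cannot be improved in general. If $Y_0$ were omitted from (\ref{formula}), its right side would be $0$.
\end{example}

\begin{example}[Noncommuting fields on the plane]
Take $G=\R^2$, $m=1$, $u_1=1$ and
\[
\XC_0(a,b)=(b,0),\qquad \XC_1(a,b)=(0,a),\qquad Y_0=(1,0),\qquad Y_1=0.
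\]
The products are now Riemann sums. Theorem \ref{main} gives
\[
x(t)=\int_0^t(\cosh s,\sinh s)\,ds=(\sinh t,\cosh t-1).
\]
On the other hand $\rho(s,s)(1,0)=(1+s^2,s)$, so the right side of (\ref{formula}) is the different curve $(t+t^3/3,\,t^2/2)$.
\end{example}

\section{The Case of Inner Derivations}

Suppose now that there are $X_0,\ldots,X_m\in\fg$ such that
\begin{equation}\label{inner}
\XC_j(g)=X_j(g)-dL_g\,X_j(e),\qquad j=0,\ldots,m.
\end{equation}
Equivalently, $\varphi^j_t(g)=\exp(tX_j)\,g\exp(-tX_j)$. These are the linear vector fields whose associated derivations $Y\mapsto-[\XC_j,Y]$ are inner (see \cite[Section 3]{Jouan}).

For commuting fields, a closed form of the solution at $e$ is obtained in \cite[Theorem 3.1]{OSS} by evaluating the limit (\ref{formula}). It can be checked by differentiation alone, and commutativity plays no role.

\begin{proposition}\label{closed}
Assume (\ref{inner}), let $u$ be constant and put $X_u=\sum_{j=0}^m u_jX_j$. Then
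\[
\phi_t(g,u)=\exp\big(t(X_u+W)\big)\,g\,\exp(-tX_u).
\]
\end{proposition}
\begin{dem}
The right side is a curve $c(t)$ with $c(0)=g$ and
\[
\frac{dc}{dt}=(X_u+W)(c)-dL_c\,X_u(e)=(\XC_u+W)(c).
\]
\end{dem}

Comparing this with Theorem \ref{main}, we recover the classical Lie product formula, on which the proof in \cite{OSS} rests.

\begin{corollary}\label{lie}
For $X,Y\in\fg$ and $T>0$ there is a constant $C$ such that, for $|t|\le T$ and $n\ge1$,
\[
\Big|\big(\exp(tY/n)\exp(tX/n)\big)^n\exp\big(-t(X+Y)\big)\Big|\le\frac{Ct^2}{n}.
\]
\end{corollary}
\begin{dem}
Take a system satisfying (\ref{inner}) with $X_0=X$, $Y_0=Y$ and $u=0$. For $h=t/n$,
\[
P_n(t)=\prod_{i=0}^{n-1}\exp(ihX)\exp(hY)\exp(-ihX)=\big(\exp(hY)\exp(hX)\big)^n\exp(-tX).
\]
By Proposition \ref{closed}, $x(t)^{-1}=\exp(tX)\exp(-t(X+Y))$. The claim is therefore the estimate of Theorem \ref{main}.
\end{dem}

\end{document}
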